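# MINIMUM DISTANCE ESTIMATORS OF A MULTIVARIATE DENSITY: EXACT RATE EXPONENTS AND INCONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_n$ be the empirical distribution function of a sample from a density $f$ on $[0,1]^d$, $d\ge2$. We estimate $f$ by fitting a smooth, not necessarily monotone, function $G$ to $F_n$ on a larger cube and differentiating it. Suppose that $G$ minimizes $\|G-F_n\|_p^p+h^{kp}\|\nabla^kG\|_p^p$, $1\le p<\infty$, and that $f$ is Hölder of non-integer order $s<k-d$. For $p=2$ the minimax $L_1$-rate $n^{-s/(2s+d)}$ is attained. For every other $p$ the best worst-case rate is $n^{-(s+1-d)/(2s+1)}$ if $s>d-1$, and the estimator is inconsistent at some $f$ if $s<d-1$, even when an oracle chooses $h$. For $p=1$ and a $W^{m,1}$-penalty on the density, no deterministic sequence of smoothing parameters gives consistency at all continuous densities. We also find, up to logarithms, the worst-case rate of the unpenalized minimum distance estimator for bounded densities in anisotropic periodic $L_2$-Sobolev balls. It is the same for all norms between the $L_1$-norm and the Kolmogorov norm, and it is minimax only for dominating mixed smoothness of equal order in all variables.

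**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with density $f$ and distribution function (df) $F$ on $\mathbb R^d$, and let $F_n$ be their empirical df. Given a distance $\varrho$, a roughness penalty $R$ and a number $\beta\ge0$, a *minimum penalized distance* (MPD) estimator $\hat G$ minimizes

$$\varrho(G,F_n)+\beta R(G)\tag{1}$$

over a class of smooth functions. The density is estimated by $\hat f=D\hat G$, where $D=\partial_1\cdots\partial_d$. For $\beta=0$ this is the minimum distance method of Wolfowitz [17].

On the line, the method was studied in [16] and [14] for the supremum distance and in [8] for $L_p$-distances, with mean square error bounds for $p=2$. Gajek [9] proved that the $L_1$-distance with an $L_1$-penalty gives the optimal $L_1$-rate. He also suggested that fitting in $L_1$ might be inferior to fitting in $L_2$ because of the weight it puts on the tails. Later procedures that fit and differentiate $F_n$ appear in [4] and, in several variables, in [15] and [12].

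For $d\ge2$ we know of no earlier determination of the rates of (1). The usual argument bounds $\varrho(\hat G,F)$ by $O(n^{-1/2})$ and then interpolates; see [10] for its use with half-spaces. For df's and smoothness $s$ it yields $n^{-s/(2s+2d)}$, whereas the minimax rate is $n^{-s/(2s+d)}$ (see [2], [11]). For $d=1$ the gap is closed in [9] by comparing $\hat G$ with a smoothed version of $F_n$ rather than with $F$.

Our purpose is to decide whether the gap can be closed for $d\ge2$, and how much the answer depends on the distance.

Section 2 first treats the $L_p$-distance, $1\le p<\infty$, with an $L_p$-penalty on the derivatives of $G$. On Hölder classes of non-integer order, and for a penalty of sufficiently high order, *only $p=2$ attains the minimax rate*. For the other values of $p$ we find the exact rate, and below smoothness $d-1$ no choice of the smoothing parameter even gives consistency. For $p=1$, moving the penalty to the density does not yield consistency at all continuous densities either. We then find the exact rate exponent for $\beta=0$ on $L_2$-Sobolev balls and characterize the balls on which it is optimal. Section 3 explains the two mechanisms involved and lists what remains open. The proofs are collected in the Appendix.

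**2. The $L_1$-rates of convergence in dimension $d\ge2$.** From now on $d\ge2$, all true densities vanish outside $Q=[0,1]^d$, and $\|\cdot\|_p$ is the norm of $L_p(Q)$. Since $F_n-F$ is not integrable over $\mathbb R^d$, we fit on the cube $\Omega=(-1,2)^d$, with norms $\|\cdot\|_{p,\Omega}$. As in [9] for penalties of high order, the fitted function need not be monotone.

Fix an integer $m\ge1$ and put $k=m+d$. Write $|\nabla^jG|^p=\sum_{|\alpha|=j}|\partial^\alpha G|^p$. For $h>0$ let $\hat G_h$ minimize

$$J_h(G)=\|G-F_n\|_{p,\Omega}^p+h^{kp}\|\nabla^kG\|_{p,\Omega}^p,\tag{2}$$

and put $\hat f_h=D\hat G_h$. For $p=1$ the derivatives of order $k$ may be finite measures, so that a minimizer exists. With $p=d=1$, (2) would be the criterion of [9] on an interval.

For non-integer $s>0$ let $\mathscr H^s(L)$ be the class of densities that vanish outside $Q$ and have Hölder norm at most $L$ in $C^s(\mathbb R^d)$. Put

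$$r_n=n^{-(s+1-d)_+/(2s+1)}.$$

**THEOREM 2.1.** *Let $1\le p<\infty$, let $s\in(0,m)$ be non-integer, and let $L\ge L_0(s,d)$.*

(a) *If $p=2$ and $h=n^{-1/(2s+d)}$, then $\mathrm E\|\hat f_h-f\|_1\le Cn^{-s/(2s+d)}$ for all $f\in\mathscr H^s(L)$.*

(b) *If $s>d-1$ and $h=n^{-1/(2s+1)}$, then $\mathrm E\|\hat f_h-f\|_1\le Cr_n$ for all $f\in\mathscr H^s(L)$.*

(c) *If $p\ne2$, there is a density $f\in\mathscr H^s(L)$, independent of $n$, with the following property. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\varepsilon$,*

$$\|\hat f_h-f\|_1\ge c\,r_n\quad\text{for all } h>0\text{ and all minimizers of (2)}.$$

Part (a) is the routine linear case, included for contrast. The main assertion is (c). It covers every rule for choosing $h$, including rules that know $f$. For $s<d-1$ we have $r_n=1$, so (c) asserts inconsistency. For $d=2$ and $s=3/2$, least squares gives $n^{-3/10}$ and every other finite $p$ gives $n^{-1/8}$.

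Since $s(2s+1)-(s+1-d)(2s+d)=(d-1)(s+d)>0$, we obtain:

**COROLLARY 2.2.** *Under the assumptions of Theorem 2.1, some choice of $h$ attains the minimax rate over $\mathscr H^s(L)$ if and only if $p=2$.*

One may suspect that the fault lies in penalizing $G$ rather than its density. For $g\in W^{m,1}(\mathbb R^d)$ put $G(x)=\int_{(-\infty,x]}g$ and consider the other natural extension of the criterion of [9]:

$$\|G-F_n\|_{1,\Omega}+\beta(n)\|g\|_{W^{m,1}}.\tag{3}$$

**THEOREM 2.3.** *Let $\beta(n)>0$ be any deterministic sequence. Let $\hat f_n$ be any estimator at which (3) exceeds its infimum by at most $1/n$. Then there is a continuous density $f$ for which $\|\hat f_n-f\|_1$ does not tend to zero in probability. If $\beta(n)\to0$ and $n^{m+1}\beta(n)\to\infty$, then $f$ can be chosen so that this error is not even bounded in probability.*

We turn to $\beta=0$. Let $A\subset[0,\infty)^d$ be a finite set of orders of differentiation. For a real function $g$ on $Q$ with Fourier coefficients $g_j$, $j\in\mathbb Z^d$, put

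$$\|g\|_A^2=\sum_j\omega(j)^2|g_j|^2,\qquad \omega(j)=\max_{\alpha\in A}\prod_i\max(1,|j_i|)^{\alpha_i}.$$

Let $a$ and $b$ be the minimum and the maximum of $u\mapsto\max_{\alpha\in A}\alpha\cdot u$ over the simplex $\{u\ge0:\sum u_i=1\}$. Assume $a>0$. For $r>0$ define

$$\mathscr G_A=\Big\{g:\int_Q g=1,\ \|g-1\|_A\le r\Big\},\qquad \mathscr F_A=\{f\in\mathscr G_A:0\le f\le2\}.$$

These classes coincide if $a>1/2$ and $r$ is small. Let $|\cdot|_*$ be any seminorm on the bounded measurable functions on $\Omega$ such that

$$c\|V\|_{1,\Omega}\le|V|_*\le C\sup_\Omega|V|.\tag{4}$$

The Kolmogorov norm and all the norms $\|\cdot\|_{p,\Omega}$ qualify.

**THEOREM 2.4.** *Let $\tilde f_n$ minimize $|G-F_n|_*$ over $g\in\mathscr G_A$. Up to factors that are powers of $\log n$,*

$$\sup_{f\in\mathscr F_A}\mathrm E\|\tilde f_n-f\|_1\ \text{ is of order }\ n^{-\gamma},\qquad\gamma=\frac a{a+1}\cdot\frac{b+1}{2b+1},$$

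*while the minimax $L_1$-risk over $\mathscr F_A$ is of order $n^{-a/(2a+1)}$.*

For the usual Sobolev ball of order $s$ we have $a=s/d$ and $b=s$. Hence $\gamma=s(s+1)/\{(s+d)(2s+1)\}$, which lies strictly between $s/(2s+2d)$ and $s/(2s+d)$.

**COROLLARY 2.5.** *The estimator $\tilde f_n$ is minimax up to logarithms if and only if $\omega(j)=\prod_i\max(1,|j_i|)^b$ for all $j$. For every $A$, minimizing over the larger ball $\mathscr G_{\{(a,\dots,a)\}}$ gives an estimator that is minimax over $\mathscr F_A$ up to logarithms.*

Thus, whenever $a<b$, a deliberately enlarged model gives a polynomially better rate than the true one.

**3. Some comments.** Call a function *additive* if it is a sum of functions of one variable each. On a cube of side $h$, the fluctuation of $F_n$ is, to first order, an additive function of size $(h/n)^{1/2}$. It is caused by observations that mostly lie far from the cube. The observations inside the cube contribute only $(h^d/n)^{1/2}$.

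A convolution maps additive functions to additive functions, and $D$ then removes the large term. An $L_p$-fit instead replaces a rapidly oscillating function by its local $L_p$-*centre*

$$\mu_p(Z)=\arg\min_y\mathrm E|y-Z|^p.$$

This centre is unique, also for $p=1$, when the support of $Z$ is a compact interval. The next lemma shows that it creates an interaction of the full order $d$. It is elementary and in the spirit of known characterizations of additive statistics (cf. [13]).

**LEMMA 3.1.** *Let $1\le p<\infty$, $p\ne2$, and let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$. There are smooth $1$-periodic functions $z_1,\dots,z_d$ such that the variables $Z_i=z_i(U_i)$ satisfy*

$$\Gamma:=\sum_{S\subset\{1,\dots,d\}}(-1)^{|S|}\mu_p\Big(\sum_{i\in S}Z_i\Big)\ne0.$$

So the sensitivity to the distance suspected in [9] is real for $d\ge2$, but tails are not its cause. Except for extreme values of $h$, the errors in Theorem 2.1(c) arise on a cube where $f$ is constant.

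Nothing of this kind occurs for $d=1$. There the two conditions at the end of Theorem 2.3 give consistency at every density on $[0,1]$. Indeed, with $\beta=h^{m+1}$, a symmetric kernel estimator of bandwidth $Bh$ gives (3) a value at most $h(CB^{-m}+o_P(1))$. By (5) below, $\hat f_n$ is then within $CB^{-m}+o_P(1)$ of that estimator, and $B$ is arbitrary.

The loss in Theorem 2.4 has a different cause, which affects $p=2$ too. The minimizer spends the radius of the ball on fitting marginal noise, and discards oscillations of $f$ that are almost invisible in $F$. For the suboptimality of projections in another setting see [5]. The method of Yatracos [18] adapts the distance to the model. Corollary 2.5 keeps the distance and adapts the model to it.

Three questions remain open. Theorem 2.1 does not cover $p=\infty$, where the centre is the midrange and is additive. Theorems 2.1 and 2.3 do not cover fits constrained to be df's. Finally, we have not determined the best rate of (3) on Hölder classes.

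## APPENDIX

Let $P_n$ be the empirical measure, $P$ the true law, and $\xi=P_n-P$. Fix $K\in C_c^\infty(\mathbb R^d)$ with integral $1$ and vanishing moments of orders $1,\dots,k$, and put $K_h=h^{-d}K(\cdot/h)$. The inequalities of Hoeffding, Bernstein and McDiarmid can be found in [3].

For any order $k$ and $0\le j\le k$, on any cube of side at least $h$,

$$h^j\|\nabla^jV\|_{L_p}\le C\big(\|V\|_{L_p}+h^k\|\nabla^kV\|_{L_p}\big).\tag{5}$$

This is Theorem 5.2 of [1], rescaled and summed over subcubes. It extends by approximation to measures $\nabla^kV$. For bounded $f$, Bernstein's inequality gives

$$\big(\mathrm E|(F_n-F)(x)-(F_n-F)(y)|^p\big)^{1/p}\le C\big(\sqrt{|x-y|/n}+1/n\big).\tag{6}$$

With the $Z_i$ of Lemma 3.1 and $t\in[0,1]^d$, put

$$\rho(t,y)=\mathrm E\Big|y-\sum t_iZ_i\Big|^p,\qquad\mu(t)=\mu_p\Big(\sum t_iZ_i\Big).$$

The function $\mu$ is continuous because the minimizer is unique. By compactness and convexity, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that

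$$\rho(t,y)-\rho(t,\mu(t))\ge c_\varepsilon(|y-\mu(t)|-\varepsilon)_+.\tag{7}$$

**LEMMA A.1.** *Let $f$ be bounded, and bounded away from zero on $[1/4,3/4]^d$. For every $B_0$ there is $c>0$ such that, with probability tending to $1$, every $G$ with $DG\in L_1(Q)$ and $\|G-F_n\|_{1,\Omega}\le B_0/n$ satisfies $\|DG-f\|_1\ge c$.*

*Proof.* Let $\sigma^d=B/n$ with $B\ge1$, and let $Q'=[1/3,2/3]^d$. For $x\in Q'$ and large $n$, the variable $K_\sigma*\xi(x)$ has second moment at least $c/B$ and fourth moment at most $C/B^2$. Its absolute mean is therefore at least $cB^{-1/2}$.

One observation changes $\int_{Q'}|K_\sigma*\xi|$ by at most $C/n$. Hence this integral exceeds $cB^{-1/2}$ with probability tending to $1$. On that event,

$$\|K\|_{L_1}\|DG-f\|_1\ge\int_{Q'}|K_\sigma*\xi|-\|DK_\sigma\|_{L_1}\|G-F_n\|_{1,\Omega}\ge cB^{-1/2}-CB_0/B.$$

Take $B$ large. ∎

Put $w(u)=\exp(-\sqrt{1+|u|^2})$ and $\zeta(u)=\prod_i(1-|u_i|)_+$. On a cube $\Lambda$ write $\|V\|_w^p=\int_\Lambda|V|^pw$. The next lemma exhibits additive data from which the fit creates an interaction. It uses the exponential weights familiar from elliptic theory.

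**LEMMA A.2.** *Let $p\ne2$. There are $\kappa>0$ and $\pi_1,\dots,\pi_d\in C_c^\infty(0,1)$ such that $\Pi(u)=\sum\pi_i(u_i)$ has the following property. Let $\Lambda$ be a cube containing $[-1/\kappa,1/\kappa]^d$, let $\kappa\le h\le2\kappa$, and let $\|Y-\Pi\|_w\le\kappa$. Then every minimizer $G$ of $\int_\Lambda(|G-Y|^p+h^{kp}|\nabla^kG|^p)$ satisfies*

$$\Big|\int G\,D\zeta\Big|\ge|\Gamma|/2.$$

*Proof.* Put $t_i(u)=1_{[0,1]}(u_i)$ and $\Pi_j^0(u)=\sum t_i(u)z_i(j^2u_i)$. Choose $\Pi_j$ of the required form within $1/j$ of $\Pi_j^0$ in $L_p(\mathbb R^d,w)$. Suppose that, for every $j$, the assertion fails for $\kappa=1/j$ and $\Pi=\Pi_j$. Let $\Lambda,h,Y,G$, all depending on $j$, be counterexamples. We show that $G\to\mu(t(\cdot))$ in $L_1([-1,1]^d)$. This is a contradiction, because $\int\mu(t)D\zeta=\Gamma$.

Fix $U\in C_c^\infty(\mathbb R^d)$ and consider the competitor $G'=(1-w)G+wU$. Since $|\nabla^iw|\le C_iw$, for $|\alpha|=k$ we have

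$$\partial^\alpha G'=(1-w)\partial^\alpha G+w(\partial^\alpha U+E_\alpha),\qquad|E_\alpha|\le C\sum_{i<k}|\nabla^i(G-U)|.$$

Pointwise convexity and the minimality of $G$ give

$$\mathscr E:=\|G-Y\|_w^p+h^{kp}\|\nabla^kG\|_w^p\le\|U-Y\|_w^p+h^{kp}\sum_\alpha\|\partial^\alpha U+E_\alpha\|_w^p.$$

Inequality (5) also holds with the weight $w$, which varies by a bounded factor on cubes of side at most $1$. Applying it to $G-U$ yields

$$\mathscr E\le\|U-Y\|_w^p+C_Uh^p(1+\mathscr E).$$

Thus $\mathscr E$ stays bounded as $j\to\infty$, and

$$\|G-\Pi_j^0\|_w\le\|U-\Pi_j^0\|_w+o(1),\qquad\|\nabla G\|_w=O(j).\tag{8}$$

Fix a cube $B\supset[-1,1]^d$ with integer vertices. Let $\bar G$ be the average of $G$ on each cell of the grid of mesh $j^{-2}$. By Poincaré's inequality and (8), $G-\bar G\to0$ in $L_p(B)$. On each cell, $t$ is constant and $\Pi_j^0$ is distributed as $\sum t_iZ_i$. Hence (8) implies

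$$\limsup_j\int_B\rho(t,\bar G)\,w\le\int_{\mathbb R^d}\rho(t,U)\,w.$$

Letting $U$ approach $\mu(t)$ in $L_p(\mathbb R^d,w)$, we get

$$\limsup_j\int_{[-1,1]^d}\{\rho(t,\bar G)-\rho(t,\mu(t))\}\,w\le\int_{\mathbb R^d\setminus B}\rho(t,\mu(t))\,w.$$

The right side tends to zero as $B$ grows, and (7) completes the proof. ∎

**Proof of Theorem 2.1.** (b) We follow the comparison used in [9]. Let $U=K_h*F_n$ with $h\le1$. The functions $U-F_n$ and $h^k\partial^\alpha U$, $|\alpha|=k$, are the integrals of $F_n(\cdot-hv)-F_n$ against $K(v)$ and $\partial^\alpha K(v)$, respectively. Since $F\in C^{s+1}(\mathbb R^d)$, Taylor's formula and (6) give, for any $s<m$,

$$\mathrm EJ_h(U)^{1/p}\le C\big(h^{s+1}+\sqrt{h/n}+1/n\big).\tag{9}$$

By minimality and (5), $\|\hat f_h-DU\|_1\le Ch^{-d}J_h(U)^{1/p}$. Also, $DU=K_h*P_n$ is a kernel estimator with risk $O(h^s+(nh^d)^{-1/2})$. For $h=n^{-1/(2s+1)}$ the total risk is $O(h^{s+1-d})$.

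(a) Let $K^\circ$ have Fourier transform $(1+\sum_{|\alpha|=k}y^{2\alpha})^{-1}$. Since $k>d$, its derivatives up to order $k$ are bounded and rapidly decreasing. Its moments of orders $1,\dots,2k-1$ vanish. The function $K_h^\circ*F_n$ solves the Euler equation of (2). Therefore $V=\hat G_h-K^\circ_h*F_n$ satisfies

$$\int\Big(V\phi+h^{2k}\sum_{|\alpha|=k}\partial^\alpha V\,\partial^\alpha\phi\Big)=0$$

for all $\phi\in W^{k,2}$ with compact support in $\Omega$.

Put $\mathscr E(B)=\int_B(V^2+h^{2k}|\nabla^kV|^2)$, so that $\mathscr E(\Omega)\le C$. Take cubes $B\Subset B'\subset\Omega$, and let $\phi$ be $V$ times a cutoff between them. By (5), $\mathscr E(B)\le Ch\,\mathscr E(B')$. Iteration shows that $\|DV\|_1=O(h^N)$ for every $N$. The usual bound for the kernel estimator $K_h^\circ*P_n$ now proves (a).

(c) *Step 1: the density.* Let $\varphi\in C^s(\mathbb R)$ be a density on $[0,1]$ that equals a positive constant on $[1/4,3/4]$. Choose it so that its derivative of order $\lceil s\rceil$ is not a finite measure on $(0,1/4)$. Put $f_0(x)=\prod\varphi(x_i)$ and $L_0=\|f_0\|_{C^s}+1$. Let $H$ be a smooth df with $H'$ supported in $[1/4,1/2]$.

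Take an integer $q\ge3$ and disjoint closed intervals $I_0,\dots,I_q\subset(1/2,3/4)$. For a dyadic number $\ell=2^{-j}$, let $T(\ell,\nu)$ be the set of multiples of $q\ell$ in the middle third of $I_\nu$. Let $\nu(\ell)\in\{1,\dots,q\}$ be congruent to $j$ modulo $q$. With the $\pi_i$ of Lemma A.2, define

$$\Psi_i(y)=\theta\sum_{\ell\le\ell_0}\ell^{s+1}\sum_{v\in T(\ell,\nu(\ell))}\pi_i\Big(\frac{y-v}\ell\Big),\qquad f(x)=f_0(x)+\sum_i\Psi_i'(x_i)\prod_{j\ne i}H'(x_j).$$

We shall take $q$ large, $\theta$ small, and then $\ell_0\le\kappa$ small.

The $j$th derivative of the term of scale $\ell$ is $O(\theta\ell^{s+1-j})$. As $s$ is not an integer, $\|\Psi_i\|_{C^{s+1}}\le C\theta$. For small $\theta$, therefore, $f\in\mathscr H^s(L)$ and $f$ is bounded away from zero on $[1/4,3/4]^d$. On $[1/2,3/4]^d$ we have

$$F(x)=\Theta(x)+\sum_i\Psi_i(x_i),\tag{10}$$

where $\Theta$ is a polynomial of degree $d<k$.

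*Step 2: rescaling.* Let $C_2$ be a constant fixed in Step 4. To each dyadic $\ell\in[C_2/n,\ell_0]$ we shall assign an amplitude $\eta$ and a set of centres $\mathscr X_\ell=T(\ell,\nu)^d$. To each $x\in\mathscr X_\ell$ we shall assign a polynomial $\Theta_x$ of degree less than $k$ such that $\Theta_x-\Theta$ is additive. On $\Lambda=(\Omega-x)/\ell$ put $Y_x=Y_x^0+W_x$, where

$$Y^0_x(u)=\frac{(F-\Theta_x)(x+\ell u)}\eta,\qquad W_x(u)=\frac{(F_n-F)(x+\ell u)-(F_n-F)(x)}\eta.$$

Call $x$ *good* if $\|Y_x-\Pi\|_w\le\kappa$.

Suppose that $\kappa\ell\le h<2\kappa\ell$. The transformation that turns $F_n$ into $Y_x$ turns $\hat G_h$ into a minimizer as in Lemma A.2, with parameter $h/\ell$. By (10), $Y_x^0$ is additive on $[-1,1]^d$, so $\int Y_x^0D\zeta=0$. Integration by parts gives, for every good $x$,

$$\int_{x+\ell[-1,1]^d}|\hat f_h-f|\ge\eta|\Gamma|/2.\tag{11}$$

In Steps 3 and 4 we arrange that, for large $n$ and uniformly in $\ell$ and $x$,

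$$\mathrm E(\kappa-\|Y_x-\Pi\|_w)_+\ge c>0.\tag{12}$$

*Step 3: the scales $\ell\ge C_1n^{-1/(2s+1)}$.* Here $F$ supplies the pattern $\Pi$. Take $\nu=\nu(\ell)$ and $\eta=\theta\ell^{s+1}$. The only scales present on $I_\nu$ differ from $\ell$ by powers of $2^q$. Obtain $\Theta_x$ by adding to $\Theta$, for each $i$, the Taylor polynomial of degree $k-1$ at $x_i$ of the terms of $\Psi_i$ with scales larger than $\ell$.

For $x+\ell u\in I_\nu^d$, the larger scales, the smaller scales and the other terms of scale $\ell$ give

$$|Y_x^0(u)-\Pi(u)|\le C\big(2^{-q(k-s-1)}|u|^k+2^{-q(s+1)}+1_{\{|u|\ge q-1\}}\big),$$

with $C$ independent of $q$. On the rest of $\Lambda$ we have $|u|\ge c_q/\ell$, while $Y_x^0$ is bounded by a constant times a fixed power of $1/\ell$. Taking $q$ large and then $\ell_0$ small, we obtain $\|Y_x^0-\Pi\|_w\le\kappa/4$.

By (6), $\mathrm E\|W_x\|_w\le C\theta^{-1}(n\ell^{2s+1})^{-1/2}\le\kappa/4$ if $C_1$ is large. This proves (12).

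*Step 4: the scales $C_2/n\le\ell<C_1n^{-1/(2s+1)}$.* Here the noise supplies the pattern. Take $\nu=0$, $\eta=\sqrt{\ell/n}$ and $\Theta_x=\Theta$. Then $Y_x^0$ vanishes for $|u|\le c/\ell$ and is $O(n)$, so $\|Y_x^0\|_w\to0$ uniformly.

Consider any sequence with $n\ell\to\infty$, $\ell\to0$ and $x\to x_*$. Outside an event of probability $O(\ell^2)$,

$$1_{\{X\le x+\ell u\}}-1_{\{X\le x\}}=\sum_i\big(1_{\{X^i\le x_i+\ell u_i\}}-1_{\{X^i\le x_i\}}\big)\prod_{j\ne i}1_{\{X^j\le x_j\}},$$

and at most one summand is nonzero. Here the $X^i$ are the coordinates of an observation $X$. By Lindeberg's theorem, the finite-dimensional laws of $W_x$ converge to those of

$$W(u)=\sum_i\sqrt{\partial_i\Theta(x_*)}\,B_i(u_i),$$

where the $B_i$ are independent two-sided Brownian motions and $\partial_i\Theta(x_*)>0$. By (6),

$$\mathrm E|W_x(u)-W_x(v)|^p\le C\big(|u-v|^{p/2}+(n\ell)^{-p/2}\big).$$

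Approximation by step functions on finite grids therefore gives convergence in law in $L_p(\mathbb R^d,w)$.

The function $\Pi$ lies in the Cameron–Martin space of $W$, so every ball around it has positive probability. Thus $\liminf\mathrm P(\|Y_x-\Pi\|_w<\kappa/2)>0$ along every such sequence. If (12) failed for every choice of $C_2$, we could extract a sequence contradicting this.

*Step 5: all these scales at once.* Let $S_\ell$ be the average of $(\kappa-\|Y_x-\Pi\|_w)_+$ over $x\in\mathscr X_\ell$. An observation $X$ enters $Y_x(u)$ through the term $(n\eta)^{-1}(1_{\{X\le x+\ell u\}}-1_{\{X\le x\}})$. This term vanishes unless $|u|\ge\min_i|X^i-x_i|/\ell$, so its norm is at most

$$C(n\eta)^{-1}\sum_ie^{-c|X^i-x_i|/\ell}.$$

Averaging over $x$ shows that one observation changes $S_\ell$ by at most $C\ell/(n\eta)$. By (12) and McDiarmid's inequality, in both ranges of $\ell$,

$$\mathrm P(S_\ell<c/2)\le\exp(-c'n\eta^2/\ell^2)\le\exp(-c''n^{1/(2s+1)}).$$

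There are $O(\log n)$ scales. Hence, with probability tending to $1$, every scale has at least $c\ell^{-d}$ good centres. The cubes in (11) are disjoint, so

$$\|\hat f_h-f\|_1\ge c\eta\ell^{-d}\ge c\max\big(\ell^{s+1-d},\,n^{-1/2}\ell^{1/2-d}\big)\ge cr_n.$$

*Step 6: the remaining values of $h$.* If $h>\kappa\ell_0$, then $J_h(\hat G_h)\le J_h(0)\le3^d$ bounds the total variation of $\nabla^m\hat f_h$ by a constant. Such a bound is preserved under $L_1$-limits, whereas $\nabla^mf$ is not a finite measure. Hence $\|\hat f_h-f\|_1\ge c$.

If $h<h_1:=2\kappa C_2/n$, then

$$\|\hat G_h-F_n\|_{p,\Omega}\le J_{h_1}(K_{h_1}*F_n)^{1/p}.$$

The right side does not depend on $h$, and by (9) its mean is $O(1/n)$. Markov's inequality and Lemma A.1 finish the proof. ∎

**Proof of Theorem 2.3.** Write $\beta=h^{m+1}$ and $R(g)=\|g\|_{W^{m,1}}$. After passing to a subsequence, one of three cases holds.

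If $h$ is bounded away from zero, comparison with $g=0$ shows that $\hat f_n$ stays in a fixed compact subset of $L_1(Q)$. Some continuous density lies outside this set.

If $nh$ is bounded, compare with $g=K_{1/n}*P_n$. Since $F_n$ is bounded and monotone in each variable, (3) is then $O(1/n)$. Lemma A.1 applies.

It remains to treat $h\to0$, $nh\to\infty$. Let $f_0$ be any smooth density supported in $Q$ and positive on $[1/4,3/4]^d$, with df $F_0$. We construct densities $f_n$ of the same kind, tending to $f_0$ uniformly, under which $\|\hat f_n\|_1\to\infty$ in probability.

Choose $\tau$ with $1/d<\tau<(m+1)/(m+d)$; this is possible because $d\ge2$. Put

$$\lambda=\min(\log(1/h),\log(nh)),\quad M=\lceil\lambda/h\rceil,\quad N=\lceil h^{-\tau}\rceil,\quad\eta=h/\lambda^2,\quad\sigma=\lambda^3h.$$

Let $\chi\in C_c^\infty(1/2,3/4)$ equal $1$ on an interval $I$. Let $\psi$ be smooth and $1$-periodic, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,3/4]$. Let both take values in $[0,1]$. With $H$ as above and the $z_i$ of Lemma 3.1 for $p=1$, define

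$$t_i(x)=\chi(x_i)\psi(Nx_i)\prod_{j\ne i}H(x_j),\qquad\Pi(x)=\sum_it_i(x)z_i(Mx_i).$$

Then $F=F_0+\eta\Pi$ is the df of $f_n=f_0+\eta D\Pi$, and $\|f_n-f_0\|_\infty=O(\eta M)\to0$.

Sample from $f_n$ and put $G_0=F_0+K_\sigma*(F_n-F)$. We have $\|DG_0\|_1\le C$ and $\beta R(DG_0)\le C\beta\sigma^{-m}=o(\eta)$. By (6),

$$\|F_n-G_0-\eta\Pi\|_{1,\Omega}=O_P(\sqrt{\sigma/n})=o_P(\eta).$$

Let $\tilde\mu$ be a polynomial with $\tilde\mu(0)=0$ that is uniformly close to $\mu$. The function $U=\tilde\mu(t)$ vanishes when some $x_j\le1/4$, and does not depend on $x_j$ when $x_j\ge3/4$. It is therefore the df of $DU\in C_c^\infty$, and $\beta R(DU)=O(\beta N^{m+d})\to0$.

Let $\hat G$ be the df of $\hat f_n$ and $V=(\hat G-G_0)/\eta$. Compare $\hat G$ with $G_0+\eta U$. Since $1/n=o(\eta)$ and $\tilde\mu$ is arbitrarily close to $\mu$,

$$\|V-\Pi\|_{1,\Omega}+\beta R(DV)\le\|\mu(t)-\Pi\|_{1,\Omega}+o_P(1).\tag{13}$$

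Each derivative of $V$ of order $m+1$ is a derivative of $DV$ of order at most $m$, integrated in some of the variables. Hence $\|\nabla^{m+1}V\|_{1,\Omega}\le CR(DV)$. Now (13) and (5) give $\|\nabla V\|_{1,\Omega}=O_P(1/h)=o_P(M)$.

Thus $V$ is within $o_P(1)$ in $L_1(\Omega)$ of its averages $\bar V$ on the grid of mesh $1/M$. On each cell, $t$ varies by $O(N/M)\to0$. So (13) becomes

$$\int_\Omega\rho(t,\bar V)\le\int_\Omega\rho(t,\mu(t))+o_P(1),$$

and (7) shows that $\|V-\mu(t)\|_{1,\Omega}\to0$ in probability.

On each full period of $\psi(N\cdot)$ inside $I$, let $\zeta_0$ be the trapezoid that rises from $0$ to $1$ in the first quarter and returns to $0$ in the third. Let $\zeta_0=0$ elsewhere, and put $\zeta_N(x)=\prod\zeta_0(x_i)$. Then $|D\zeta_N|\le(4N)^d$ and $|\int\mu(t)D\zeta_N|\ge c|\Gamma|N^d$. With probability tending to $1$,

$$\|\hat f_n-DG_0\|_1\ge\eta\Big|\int V\,D\zeta_N\Big|\ge c\eta N^d\to\infty,$$

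as claimed.

Apply this construction repeatedly. We obtain densities $f^{(j)}$ and increasing $n_j$ such that $\|\hat f_{n_j}\|_1>j$ with probability at least $3/4$ under $f^{(j)}$, and

$$\|f^{(j+1)}-f^{(j)}\|_\infty\le2^{-j-3}/n_j.$$

The limit $f$ is a continuous density. The laws of $n_j$ observations under $f$ and $f^{(j)}$ differ by at most $1/4$ in total variation. Hence under $f$ we have $\|\hat f_{n_j}\|_1>j$ with probability at least $1/2$. ∎

**Proof of Theorem 2.4.** In this proof, $\lesssim$ allows a constant and a power of $\log n$. For a signed measure or a function $\nu$ on $Q$, we write $|\nu|_*$ for the seminorm of its df. Put

$$\delta=n^{-(b+1)/(2b+1)},\qquad\langle j\rangle=\prod_i\max(1,|j_i|).$$

Then $\langle j\rangle^a\le\omega(j)\le\langle j\rangle^b$ and $n^{-\gamma}=\delta^{a/(a+1)}$.

*Preliminary bounds.* We use the standard hyperbolic cross projections (see [7]). For $l\in\mathbb N_0^d$ let $\Delta_l$ project onto the $2^{|l|}$ frequencies with $\lfloor2^{l_i-1}\rfloor\le|j_i|<2^{l_i}$, where $|l|=\sum l_i$. Put $S_T=\sum_{2^{|l|}\le T}\Delta_l$.

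The periodic kernel $k_l$ of $\Delta_l$ is a product of differences of Dirichlet kernels. Hence, for $2^{|l|}\le n$, we have $\|k_l\|_1\lesssim1$ and $\|\partial^\alpha k_l\|_1\lesssim2^{|l|}$ for $\alpha\in\{0,1\}^d$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on $Q$. Integrating by parts in $\int\chi(y)k_l(x-y)\,d\nu(y)$ and using (4), we get

$$\|\Delta_l\nu\|_1\lesssim2^{|l|}|\nu|_*.\tag{14}$$

Splitting a function $u$ into $S_Tu$ and $u-S_Tu$ now gives

$$\|u\|_1\lesssim T|u|_*+T^{-a}\|u\|_A,\qquad0<T\le n.\tag{15}$$

For $f\in\mathscr F_A$, with probability at least $1-1/n$, all dyadic $T\in[1,n]$ satisfy

$$\|S_T\xi\|_2\lesssim\sqrt{T/n},\qquad\|S_T\xi\|_A\lesssim T^b\sqrt{T/n},\qquad|\xi-S_T\xi|_*\lesssim(nT)^{-1/2}.\tag{16}$$

The first two bounds follow from Hoeffding's inequality for the individual coefficients. For the third, the df of $\xi-S_T\xi$ at $x\in Q$ is $\int\phi_x\,d\xi$, where $\phi_x=1_{[0,x]}-S_T1_{[0,x]}$. The Fourier coefficients of $1_{[0,x]}$ are $O(1/\langle j\rangle)$, so $\|\phi_x\|_2^2\lesssim1/T$. Also $\|\phi_x\|_\infty\lesssim1$. Bernstein's inequality gives the bound on a grid of mesh $n^{-2}$. It extends to all $x$ because this df is the monotone function $F_n$ minus a function with Lipschitz constant $\lesssim n$.

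*The upper bound.* Assume (16), and let $t=\|\tilde f_n-f\|_A\in(0,2r]$. By the parallelogram law, the midpoint of $\tilde f_n$ and $f$ is within $r-t^2/(8r)$ of $1$. Hence $(\tilde f_n+f+v)/2\in\mathscr G_A$ whenever $\int v=0$ and $\|v\|_A\le t^2/(4r)$. For such $v$, minimality gives $|P_n-\tilde f_n|_*\le|\xi-v|_*$. So $u=\tilde f_n-f-v$ satisfies

$$|u|_*\le2|\xi-v|_*,\qquad\|u\|_A\le2t.$$

By (16), and since $S_1\xi=0$, we may take $v=S_T\xi$ for some $T$ with

$$(nt^4)^{1/(2b+1)}\lesssim T\lesssim n^{1/(2b+1)}.$$

Then $|u|_*\lesssim\delta t^{-2/(2b+1)}$. Optimizing (15) yields

$$\|u\|_1\lesssim\delta^{a/(a+1)}\,t^{\{1-2a/(2b+1)\}/(a+1)}\lesssim\delta^{a/(a+1)},$$

because the exponent of $t$ is positive. Also $\|v\|_1\lesssim\delta^{b/(b+1)}\le\delta^{a/(a+1)}$. The event where (16) fails contributes at most $2r/n$ to the risk.

*The lower bound.* Let $f\in\mathscr F_A$ with $f\ge1/2$, and consider the convex function

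$$\Phi(y)=\min\Big\{|P_n-g|_*:\int g=1,\ \|g-1\|_A\le y\Big\}.$$

On some coordinate axis we have $\omega(j)=|j|^b$. Let $\Delta_l$ correspond to the frequencies $T/2\le|j|<T$ on that axis. For large $T\le n$, the variable $\Delta_l\xi(x)$ has variance at least $T/(4n)$ and fourth moment $O(T^2/n^2)$. Its absolute mean is thus at least $c\sqrt{T/n}$. By the Paley–Zygmund inequality, $\|\Delta_l\xi\|_1\ge c\sqrt{T/n}$ with probability at least $c$.

On the other hand, $\|\Delta_l(f-g)\|_1\le2r(T/2)^{-b}$ for all $g\in\mathscr G_A$. Take $T$ of order $n^{1/(2b+1)}$, with a large constant. Then (14) gives $\Phi(r)\gtrsim\delta$ with probability at least $c$.

Next apply (16) to $g=f+S_T\xi$, with $T$ larger by a sufficiently high power of $\log n$. This gives $\Phi(y)\le\Phi(r)/2$ for some $y\lesssim1$. By convexity, with probability bounded away from zero,

$$\Phi\big(r\sqrt{15/16}\big)-\Phi(r)\gtrsim\delta,\tag{17}$$

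uniformly in $f$.

Let $u$ be a point of the simplex at which $a$ is attained. Put $j_i=\lceil N^{u_i}\rceil$, where $N^{a+1}=(\log n)^B/\delta$. Then $\langle j\rangle$ is of order $N$ and $\omega(j)$ is of order $N^a$. Take

$$e(x)=\sqrt2\cos(2\pi j\cdot x),\qquad f=1+\frac r{2\omega(j)}\,e,$$

and let $\vartheta=\int\tilde f_ne$. If $|\vartheta|\ge r/(4\omega(j))$, then $\|\tilde f_n-\vartheta e-1\|_A\le r\sqrt{15/16}$. The left side of (17) is then at most

$$|\vartheta|\,|e|_*\le\frac C{\omega(j)\langle j\rangle}\le C\delta(\log n)^{-B}.$$

For large $B$ this contradicts (17). So, with probability bounded away from zero, $|\vartheta|<r/(4\omega(j))$ and

$$\|\tilde f_n-f\|_1\ge\frac r{4\sqrt2\,\omega(j)}\gtrsim\delta^{a/(a+1)}.$$

*The minimax risk.* This part is standard. Let $T=n^{1/(2a+1)}$. The estimator $S_TP_n$ has risk $\lesssim T^{-a}+\sqrt{T/n}$. Conversely, divide the $i$th side of $Q$ into $\lceil T^{u_i}\rceil$ equal parts. On each resulting box, perturb the uniform density by a smooth bump of mean zero and height $\pm cT^{-a}$. These densities lie in $\mathscr F_A$, and Assouad's lemma (see [6]) gives the lower bound $cT^{-a}$. ∎

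**Proof of Corollary 2.5.** The function $(b+1)/(2b+1)$ is strictly decreasing. Hence $\gamma=a/(2a+1)$ exactly when $a=b$, that is, when $\omega(j)=\langle j\rangle^b$. For the second assertion, $\omega(j)\ge\langle j\rangle^a$ gives $\mathscr F_A\subset\mathscr F_{\{(a,\dots,a)\}}$. Apply Theorem 2.4 to the latter class. ∎

**Proof of Lemma 3.1.** Let $\mathscr S$ be the class of laws whose support is a compact interval or a point. It is closed under convolution. Suppose that $\Gamma=0$ for all independent $Z_1,\dots,Z_d$ with laws in $\mathscr S$.

Fix such a variable $Z$. Let $S_j$ be the sum of $j$ independent copies of it, and put $c_j=\mu_p(S_j)$. Take $Z_1$ distributed as $S_j$ and the other $Z_i$ as $Z$. Then $\Gamma=0$ says that the $(d-1)$st difference of the sequence $(c_j)$ is the same at $j$ as at $0$. So $c_j$ is a polynomial in $j$. Since $c_0=0$ and $|c_j|\le Cj$, we must have $c_j=jc_1$.

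By minimality and the law of large numbers,

$$|c_j-j\,\mathrm EZ|\le2\big(\mathrm E|S_j-j\,\mathrm EZ|^p\big)^{1/p}=o(j).$$

Thus $\mu_p(Z)=\mathrm EZ$ for every law in $\mathscr S$.

For a Bernoulli variable with mean $1/3$, however, the derivative of $\mathrm E|y-Z|^p$ at the mean is $p\,3^{-p}(2-2^{p-1})\ne0$. The derivative at the mean stays nonzero after mixing in a small amount of the uniform law on $[0,1]$, and this mixture belongs to $\mathscr S$. This is a contradiction, so $\Gamma\ne0$ for some laws in $\mathscr S$.

Each of these laws has a continuous quantile function. Composing it with a triangular wave represents the law as that of $z_i(U_i)$, with $z_i$ continuous and $1$-periodic. By uniqueness, the centres depend continuously on the $z_i$ in the uniform norm. The $z_i$ may therefore be replaced by smooth functions. ∎
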